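# Recovering Pairwise Comparisons from their Similarity Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** SerialRank ranks $n$ items by replacing their pairwise comparisons with a similarity matrix, then reordering that matrix. We ask how much information this replacement destroys, and show that it typically destroys only the direction of the ranking. Suppose that comparisons are independent and that no outcome (win, loss or missing) has probability above a fixed $\rho<1$. Then the similarity matrix determines every comparison, up to one global reversal, except with probability $n^{O(1)}\rho^{2n}$. No underlying ranking is assumed. The exponent is sharp, and for uniformly random tournaments the exceptional probability is $(1+o(1))\binom n3 4^{3-n}$. We also give an algorithm that recovers the comparisons in polynomial time with high probability. As a consequence, when constant fractions of the comparisons are missing or corrupted, the similarity matrix alone yields a ranking with maximum displacement $O(\log n)$, which is optimal.

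## 1. Introduction

We consider the reduction from ranking to seriation introduced by Fogel, d'Aspremont and Vojnovic [2016]. From a matrix $C$ of pairwise comparisons between $n$ items, they form the similarity matrix
$$S=\tfrac12\left(n\mathbf 1\mathbf 1^T+CC^T\right),$$
which counts how often two items obtain the same result against a common opponent. Their algorithm, SerialRank, sorts the Fiedler vector of $S$ as in [Atkins et al., 1998]. It returns to the comparisons only to choose between this order and its reverse. Its errors therefore have two possible causes: the eigenvector may use $S$ poorly, or $S$ may have lost part of the data. This paper is about the second cause.

The known guarantees leave room for a large loss. Suppose that fixed fractions of the comparisons are missing or corrupted at random. The analysis of Fogel et al. [2016] then bounds the displacement of each item by $n^{3/4}$ times a power of $\log n$. This is the best published bound we know for a method that reads only $S$. With access to $C$, counting wins gives $O(\sqrt{n\log n})$ [Wauthier et al., 2013], and the algorithm of Braverman and Mossel [2008] gives $O(\log n)$; see also [Mao et al., 2018] for minimax rates. Results on noisy seriation such as [Natik and Smith, 2021] assume independent noise on the similarities, so they do not apply to $S$.

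Recovering a discrete matrix from products of this kind has been studied in network analysis. Everett and Borgatti [2013] discuss the data lost by projecting a two-mode network, and Kim and Kirkland [2023] construct families of binary matrices with equal projections, called Gram mates. Erdős et al. [2014] and Azogagh et al. [2024] reconstruct graphs from common neighbor counts, using heuristics that choose the signs lost when eigenvalues are squared. We are not aware of a published recovery theorem for random tournaments.

These signs are the main difficulty here too. Knowing $S$ amounts to knowing $A^2$, where $A=C-I$ is antisymmetric. In general $A^2$ has $2^{\lfloor n/2\rfloor}$ real antisymmetric square roots, so uniqueness must come from the fact that comparisons are discrete. It would follow from irreducibility of the characteristic polynomial of $A$ (after removing the factor $x$ when $n$ is odd). However, the irreducibility theorems we know concern other ensembles, and they require either special entry distributions or the extended Riemann hypothesis [Eberhard, 2022; Ferber et al., 2023]. For symmetric sign matrices, Xiang [2026] excludes factors of degree up to a small power of $n$. Our proofs are unconditional and do not establish irreducibility.

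Our contributions are the following. We show that $S$ determines all comparisons up to reversal, for any independent comparisons whose outcome probabilities are bounded away from one. We find the exponential rate of the failure probability, and its exact asymptotics in two basic models. The main step is a use of the reverse Minkowski theorem, which turns the quadratic equation $B^2=A^2$ into a short list of linear equations. We then show that $S$ can be inverted in polynomial time with high probability. Any ranking method can thus be run from $S$ alone, up to reversal, and the displacement achievable from $S$ drops to the optimal order $\log n$.

Section 2 defines the model and gives examples where recovery fails. Section 3 describes the decoding algorithm. Section 4 proves uniqueness. Section 5 bounds the running time and derives the ranking guarantee. Quoted theorems and technical lemmas are collected in the Appendix.

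## 2. Comparisons, Similarities & Mates

We first state the recovery problem, then describe two local patterns that make recovery impossible.

### 2.1. The Recovery Problem

Let $\mathcal A_n$ be the set of antisymmetric $n\times n$ matrices with entries in $\{-1,0,1\}$. We set $A_{ij}=1$ if $i$ beats $j$, and $A_{ij}=0$ if the comparison is missing or drawn. The comparison matrix of Fogel et al. [2016] is $C=I+A$. Since $CC^T=I-A^2$, their similarity $S^{\rm match}$ is
$$S=\tfrac12\left(n\mathbf 1\mathbf 1^T+I-A^2\right).\tag{1}$$
Reversing all comparisons leaves $S$ unchanged.

**Definition 2.1.** A *mate* of $A\in\mathcal A_n$ is a matrix $B\in\mathcal A_n$ such that $B^2=A^2$ and $B\ne\pm A$.

**Definition 2.2.** Let $\rho<1$. A random matrix $A\in\mathcal A_n$ is *$\rho$-random* if the entries $A_{ij}$, $i<j$, are independent and $\mathbf P(A_{ij}=x)\le\rho$ for all $i<j$ and all $x$.

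The entries need not have the same law, and the definition covers the following cases.

- The *$(p,q)$ model* of Fogel et al. [2016]. Each pair is compared with probability $q>0$, and the outcome agrees with a hidden ranking $\pi$ with probability $p\ge1/2$. Here $\rho=\max(1-q,qp)$. We assume $qp<1$, which excludes only complete noiseless data.
- The Bradley–Terry–Luce model with bounded skills and one comparison per pair.
- An arbitrary matrix of $\mathcal A_n$ in which each comparison is redrawn uniformly with a fixed positive probability.

**Notations.** Throughout, $\rho$ is fixed and $n$ is large enough. Positive constants $c$ may depend on the fixed parameters and may change between occurrences. All estimates are uniform over $\rho$-random matrices. We write $A_T$ for the rows of $A$ indexed by $T$, and $A[I,J]$ for the submatrix with rows $I$ and columns $J$.

### 2.2. Constructing Mates

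Two items form an *isolated pair* if their mutual comparison is nonzero and all their other comparisons are zero. Three items $i,j,k$ form a *tied triple* if the vector $(A_{jk},A_{ki},A_{ij})$ has no zero entry and, for every other item $l$, the vector $(A_{li},A_{lj},A_{lk})$ is a multiple of it. For instance, three players are tied if they beat each other in a cycle and have identical results against everyone else.

**Proposition 2.3.** *Reversing the comparisons inside an isolated pair or a tied triple leaves $S$ unchanged. This produces a mate, provided that some other comparison is nonzero.*

**Proof.** Write $A=X+Y$, where $Y$ holds the comparisons inside the pair or the triple. For a pair, clearly $XY=0$. For a triple, $(A_{jk},A_{ki},A_{ij})$ spans the kernel of the $3\times3$ block of $Y$, so again $XY=0$. Transposing gives $YX=0$, hence $(X-Y)^2=(X+Y)^2$. ∎

By arranging $n/3$ cyclic triples in a linear order, we obtain $2^{n/3}$ tournaments with the same similarity matrix. There is therefore no uniqueness in the worst case.

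## 3. Decoding Algorithm

We now show how to list all comparison matrices with a given similarity. The idea is that conjugate eigenvalues must change sign together if the square root is to remain rational.

### 3.1. Rational Square Roots

Let $Q=A^2$. The eigenvalues of $A$ are $\pm\mathrm i\sigma_1,\dots,\pm\mathrm i\sigma_{\lfloor n/2\rfloor}$, together with $0$ if $n$ is odd. Let $\psi(x)=\prod_l(x+\sigma_l^2)$, and let $\iota\in\{0,1\}$ be the parity of $n$. Then
$$\det(xI-A)=x^{\iota}\psi(x^2),\qquad \det(xI-Q)=x^{\iota}\psi(x)^2 .\tag{2}$$
So $\psi$ is a monic integer polynomial that can be computed from $S$. We write $\psi=\psi_1\cdots\psi_\omega$ for its factorization into monic irreducible polynomials over $\mathbb Q$, and define
$$\mathbb K_j=\mathbb Q[x]/(\psi_j),\qquad \mathcal Z_j=\{Z\in\mathbb Q^{n\times n}: Z^T=-Z,\ ZQ=QZ,\ \psi_j(Q)Z=0\}.$$
The field $\mathbb K_j$ acts on $\mathcal Z_j$ by $u\cdot Z=u(Q)Z$.

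**Lemma 3.1.** *Suppose that $A$ has distinct eigenvalues. Then $\mathcal Z_j$ has dimension one over $\mathbb K_j$. For nonzero $Z_j\in\mathcal Z_j$, there is a unique $h_j\in\mathbb K_j$ such that $h_j(Q)Z_j^3=QZ_j$, and $h_j=u_j^2$ for some $u_j\in\mathbb K_j$. Every rational antisymmetric solution of $B^2=Q$ has the form*
$$B=\sum_{j=1}^{\omega}\pm\, u_j(Q)Z_j .\tag{3}$$

**Proof.** The numbers $\sigma_l^2$ are distinct and nonzero, so the eigenspace of $Q$ for each $-\sigma_l^2$ is a plane. A real solution of the equations defining $\mathcal Z_j$ preserves the eigenspaces of $Q$. It vanishes on all of them except the $\deg\psi_j$ planes associated with the roots of $\psi_j$, and on each of these it is an arbitrary antisymmetric map. The real solutions thus form a space of dimension $\deg\psi_j$. The equations are rational, so $\dim_{\mathbb Q}\mathcal Z_j=\deg\psi_j$, which proves the first claim. Since $Z_j^3$ and $QZ_j$ belong to $\mathcal Z_j$ and $Z_j^3\neq0$, the element $h_j$ exists and is unique.

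Let $P_j$ be the orthogonal projector on $\ker\psi_j(Q)$, which is a rational polynomial in $Q$. A solution $B$ commutes with $Q$, and it vanishes on $\ker Q$ because $B^TB=-Q$. Hence $B=\sum_jP_jB$ with $P_jB\in\mathcal Z_j$. Write $P_jB=u(Q)Z_j$. Squaring and multiplying by $Z_j$ gives $u(Q)^2Z_j^3=QZ_j$, so $u^2=h_j$. Taking $B=A$ shows that $h_j$ is a square, and in general $u=\pm u_j$. ∎

### 3.2. Inverting the Similarity Matrix

**Algorithm 1 (Decoding).**

*Input:* a similarity matrix $S$.

1. Compute $Q$ from (1) and $\psi$ from (2). Stop if $\psi$ has a zero root or a repeated root.
2. Factor $\psi=\psi_1\cdots\psi_\omega$ over $\mathbb Q$.
3. For each $j$, compute $Z_j$ and $h_j$ by solving linear systems. Compute $u_j$ by factoring $y^2-h_j$ over $\mathbb K_j$.

*Output:* those matrices (3) that belong to $\mathcal A_n$ and satisfy $B^2=Q$.

**Theorem 3.2.** *If $A$ has distinct eigenvalues, Algorithm 1 outputs $A$, $-A$ and all mates of $A$, using $2^{\omega}n^{O(1)}$ bit operations.*

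**Proof.** Correctness follows from Lemma 3.1. The linear systems have polynomial size, and their coefficients have polynomial bit length. Polynomials can be factored in polynomial time over $\mathbb Q$ [Lenstra et al., 1982] and over a number field given as part of the input [Lenstra, 1983]. Finally, there are $2^\omega$ choices of signs in (3). ∎

It remains to show that there are usually no mates, and that $\omega$ is usually $O(\log n)$.

## 4. Uniqueness with Corrupted and Missing Comparisons

In this section we bound the probability that $A$ has a mate. The mate may be any matrix of $\mathcal A_n$, and need not resemble a sample from the model.

### 4.1. Results

The first result shows that ambiguities are rare, and that ambiguities involving many items are rarer still.

**Theorem 4.1.** *Let $A$ be $\rho$-random. With probability at least $1-n^2\rho^{3n}$, every mate of $A$ agrees with $A$ or with $-A$, except on comparisons inside a set of at most $c$ items. Moreover,*
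$$\mathbf P(A\text{ has a mate})\le n^{c}\rho^{2n}.$$

The second shows that this exponent is sharp. In both cases below, the patterns of Proposition 2.3 account for almost all failures.

**Theorem 4.2.** *(a) For a uniformly random tournament,*
$$\mathbf P(A\text{ has a mate})=(1+o(1))\binom n3\,4^{3-n}.$$
*(b) In the $(p,q)$ model with $qp<1-q$,*
$$\mathbf P(A\text{ has a mate})=(1+o(1))\binom n2\,q(1-q)^{2n-4}.$$

### 4.2. Sketch of the proof

- **Step 1.** Reveal $o(n)$ rows of $A$. Build from them a list of $e^{o(n^2)}$ linear equations $FA+GB=R$, such that every mate satisfies one of them.
- **Step 2.** Use the remaining rows to show that each equation forces $A-B$ or $A+B$ to have small rank, except with probability $e^{-cn^2}$.
- **Step 3.** Observe that the range of this matrix is invariant under $A$ and spanned by small integer vectors. Show that it is a plane supported on a bounded number of items.
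- **Step 4.** Identify the most likely such planes.

We repeatedly use Lemma A.5: a linear system of rank $r$ in the independent entries of $A$ holds with probability at most $\rho^r$.

### 4.3. Step 1: Linearizing the equation $B^2=A^2$

Set
$$t=\lceil n(\log n)^{-1/4}\rceil,\qquad T=\{1,\dots,t\},\qquad K=\lceil e^{\sqrt{\log n}}\rceil .$$
We first show that $A_T$ is almost injective on a large box.

**Lemma 4.3.** *With probability at least $1-\exp(-cn(\log n)^{3/4})$, at most $K^{o(n)}$ vectors $z\in\mathbb Z^n$ satisfy $\|z\|_\infty\le2K$ and $A_Tz=0$.*

**Proof.** Fix $z$ with at least $\sqrt n$ nonzero coordinates outside $T$, and condition on $A[T,T]$. The $t$ coordinates of $A_Tz$ are then independent. By Lemma A.6 with $r=1$, each vanishes with probability at most $cn^{-1/4}$. The probability that some such $z$ in the box lies in the kernel is therefore at most
$$(4K+1)^n(cn^{-1/4})^t=\exp\left(-(\tfrac14+o(1))\,n(\log n)^{3/4}\right).$$
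The number of other vectors in the box is at most $n^{\lceil\sqrt n\rceil}(4K+1)^{t+\lceil\sqrt n\rceil}=K^{o(n)}$. ∎

The next lemma is deterministic. It says that if a lattice has as few points in a large box as $\mathbb Z^n$ does, then its short vectors lie in few translates of a subspace of dimension about $n$. The sublattice in the proof comes from the canonical filtration of a lattice [Grayson, 1984].

**Lemma 4.4.** *Let $\Lambda\subset\mathbb Z^{2n}$ be a lattice with at most $K^{n+o(n)}$ points in $[-K,K]^{2n}$. There is a subspace $W$ of dimension at most $n+o(n)$ such that $\Lambda\cap\{-1,0,1\}^{2n}$ is covered by $e^{o(n)}$ translates of $W$.*

**Proof.** Let $s=\log^2n$. Choose a sublattice $M\subset\Lambda$ minimizing $\det(M)/s^{\operatorname{rank}M}$, with the convention $\det\{0\}=1$. A minimizer exists because squared determinants are positive integers. Let $W$ be the span of $M$ and $d=\dim W$. By minimality, $M=\Lambda\cap W$ and $\det M\le s^d$.

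By Theorem A.2, the set $W\cap[-K/2,K/2]^{2n}$ has volume at least $K^d$. By averaging, it contains at least $(K/s)^d$ points of some translate of $M$. Subtracting one of them from all of them gives $(K/s)^d$ points of $\Lambda$ in $[-K,K]^{2n}$. Since $\log s=o(\log K)$, the hypothesis implies $d\le n+o(n)$.

Let $\Lambda'$ be the orthogonal projection of $\Lambda$ on $W^\perp$. The preimage in $\Lambda$ of a sublattice $M'\subset\Lambda'$ has rank $d+\operatorname{rank}M'$ and determinant $\det M\det M'$. Minimality of $M$ gives $\det M'\ge s^{\operatorname{rank}M'}$, so Theorem A.1 applies to $\Lambda'/s$. It follows that the number of points of $\Lambda'$ with norm at most $\sqrt{2n}$ is at most
$$\tfrac32\exp\left(cn\log^2n/s^2\right)=e^{o(n)}.$$
Every point of $\Lambda\cap\{-1,0,1\}^{2n}$ projects to one of these. ∎

**Proposition 4.5.** *On the event of Lemma 4.3, there is a list of $e^{o(n^2)}$ triples of real matrices $(F,G,R)$, depending only on $A_T$, with two properties. Each matrix $[F\ G]$ has independent rows, and at least $n-o(n)$ of them. Every $B\in\mathcal A_n$ with $B^2=A^2$ satisfies, for some triple in the list,*
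$$FA+GB=R.\tag{4}$$

**Proof.** For each $H\in\{-1,0,1\}^{t\times n}$, define the lattice
$$\Lambda_H=\{(a,b)\in\mathbb Z^n\times\mathbb Z^n: A_Ta=Hb\}.$$
For a given $b$, two solutions $a$ differ by a vector of $\ker A_T$. So $\Lambda_H$ has at most $(2K+1)^nK^{o(n)}=K^{n+o(n)}$ points in $[-K,K]^{2n}$. Let $W$ be given by Lemma 4.4, and choose $[F\ G]$ with independent rows and kernel $W$. Then $Fa+Gb$ takes $e^{o(n)}$ values on $\Lambda_H\cap\{-1,0,1\}^{2n}$. We put $(F,G,R)$ in the list whenever all $n$ columns of $R$ are among these values. The list has size $3^{tn}e^{o(n^2)}=e^{o(n^2)}$.

If $B^2=A^2$, then $A_TA=B_TB$. Every pair of columns $(Ae_i,Be_i)$ therefore belongs to $\Lambda_H$ for $H=B_T$, which gives (4). ∎

### 4.4. Step 2: Bounding the rank of $A\pm B$

We begin with a fact from linear algebra.

**Lemma 4.6.** *Let $U\subset\mathbb R^n$ be a subspace, $L:U\to\mathbb R^n$ a linear map and $r\ge1$ an integer. At least one of the following holds.*

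1. *There is a scalar $\beta$ such that $Lv=\beta v$ on a subspace of codimension at most $4r$ in $U$.*
2. *The linear forms $X\mapsto v^TXLw+w^TXLv$ on antisymmetric matrices, for $v,w\in U$, span a space of dimension at least $r^2/2$.*

**Proof.** Take a maximal family $v_1,\dots,v_h\in U$ such that $v_1,Lv_1,\dots,v_h,Lv_h$ are linearly independent. If $h\ge r$, the numbers $v_i^TXLv_j$ for $i,j\le r$ can be prescribed freely by an antisymmetric $X$. Their symmetrizations give $r(r+1)/2$ independent forms.

If $h<r$, let $E$ be the span of these $2h$ vectors and let $U_0$ be a complement of $U\cap E$ in $U$. By maximality, each nonzero $v\in U_0$ satisfies $Lv\equiv\beta_vv$ modulo $E$ for some scalar $\beta_v$. Since $U_0$ embeds in $\mathbb R^n/E$, linearity forces all the $\beta_v$ to have a common value $\beta$. Then $L-\beta I$ maps $U_0$ into $E$, so its kernel has codimension at most $4h$ in $U$. ∎

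**Proposition 4.7.** *Fix $\varepsilon\in(0,1/4)$. With probability at least $1-\exp(-cn(\log n)^{3/4})$, every mate $B$ satisfies $\operatorname{rank}(A-B)\le\varepsilon n$ or $\operatorname{rank}(A+B)\le\varepsilon n$.*

**Proof.** Condition on a value of $A_T$ in the event of Lemma 4.3, and fix a triple $(F,G,R)$ from the list. Call $A$ *bad* if it has a mate that satisfies (4) and violates the conclusion. By a union bound over the list, it suffices to show that $A$ is bad with conditional probability at most $e^{-cn^2}$.

Let $r=\lfloor\varepsilon n/10\rfloor$. The conditioning fixes at most $tn$ independent entries. A fixed linear system in $A$ of rank at least $r^2/2$ thus holds with conditional probability at most $\rho^{r^2/2-tn}\le e^{-cn^2}$. We are therefore done whenever all bad matrices satisfy one such system. The maps, subspaces and cases below depend only on the triple.

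**Solving for $B$.** Suppose that $\operatorname{rank}G<n-2r$. Since $[F\ G]$ has at least $n-r$ independent rows, the left kernel of $G$ has dimension at least $r$, and $F^T$ is injective on it. Equation (4) then prescribes $w^TA$ for $r$ independent vectors $w$. This is a system of rank $rn-\binom{r+1}2\ge r^2/2$.

We may thus assume that the row space $U$ of $G$ has codimension at most $2r$. Choose a linear map $y$ on $U$ with $G^Ty(v)=v$. Transposing (4) and applying it to $y(v)$ gives
$$Bv=ALv+Nv\qquad(v\in U),$$
where $Lv=-F^Ty(v)$ and $Nv=-R^Ty(v)$.

**Using antisymmetry.** Since $v^TBw+w^TBv=0$, we have
$$v^TALw+w^TALv=-v^TNw-w^TNv\qquad(v,w\in U).$$
In case 2 of Lemma 4.6 we are done. Otherwise there are a scalar $\beta$ and a subspace $U'$ of codimension at most $6r$ in $\mathbb R^n$ on which $Bv=\beta Av+Nv$. As $B^TB=A^TA$, we obtain
$$\langle\beta Av+Nv,\ \beta Aw+Nw\rangle=\langle Av,Aw\rangle\qquad(v,w\in U').\tag{5}$$

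**The case $\beta=\pm1$.** The quadratic terms in (5) cancel, leaving
$$v^TANw+w^TANv=\beta\langle Nv,Nw\rangle .$$
Apply Lemma 4.6 to $N$ on $U'$. In case 2 we are done. Otherwise $Bv=\beta Av+\alpha v$ on a subspace of codimension at most $10r$, for some scalar $\alpha$. Since $v^TBv=v^TAv=0$, we must have $\alpha=0$. Then $\operatorname{rank}(B-\beta A)\le\varepsilon n$, so no matrix is bad.

**The case $\beta\ne\pm1$.** Set $N'=\beta N/(\beta^2-1)$. Completing the square in (5) gives
$$\langle(A+N')v,(A+N')w\rangle=\frac{\langle Nv,Nw\rangle}{(\beta^2-1)^2}\qquad(v,w\in U').\tag{6}$$
There is a set $J_0$ of at most $6r$ coordinates such that, for each $i\notin J_0$, some $v_i\in U'$ agrees with $e_i$ outside $J_0$. Choose disjoint sets $J_1,J_2,J_3$ of size $h=\lfloor n/4\rfloor$ outside $J_0\cup T$. Condition on all comparisons except those in the blocks $A[J_3,J_1]$ and $A[J_3,J_2]$.

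Each vector $(A+N')v_i$ is now $Ae_i$ plus a known vector. Equations (6) for $v=v_i$ and $w=v_j$, with $i\in J_1$ and $j\in J_2$, therefore prescribe the product $X_1^TX_2$, where $X_l$ is $A[J_3,J_l]$ plus a known matrix.

If $\operatorname{rank}X_1\le h/2$, some set of at most $h/2$ columns of $X_1$ spans all the others. By Lemma A.5, this has probability at most $2^h\rho^{h^2/4}$. Otherwise, given $X_1$, each column of $X_2$ must satisfy a system of rank at least $h/2$. This has probability at most $\rho^{h^2/2}$. The sum of the two bounds is at most $e^{-cn^2}$. ∎

### 4.5. Step 3: Excluding small invariant subspaces

Call a subspace of $\mathbb R^n$ *short* if it is spanned by vectors with entries in $\{-2,\dots,2\}$. For any fixed subspace $V$ of dimension $k$, the condition $AV\subset V$ says that $w^TAv=0$ for all $v\in V$ and $w\in V^\perp$. This system has rank $k(n-k)$, so
$$\mathbf P(AV\subset V)\le\rho^{k(n-k)}.\tag{7}$$
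There are too many short subspaces for a direct union bound. We improve (7) for those that are spread over many coordinates.

**Lemma 4.8.** *There are $\varepsilon\in(0,1/4)$ and an integer $m$ such that the following holds with probability at least $1-n^2\rho^{3n}/2$. Every short $A$-invariant subspace of even dimension $k\in[2,\varepsilon n]$ is a plane supported on at most $2m$ coordinates.*

**Proof.** Choose $m$ so that the constant $\kappa_m$ of Lemma A.6 satisfies $5\kappa_m^{1/4}\le\rho^3$. Let $V$ be the range of a matrix $\Phi\in\{-2,\dots,2\}^{n\times k}$ of rank $k$. For $l=0,\dots,m$, choose a set $I_l$ indexing a maximal independent family among the rows of $\Phi$ outside $I_0\cup\dots\cup I_{l-1}$. Let $J=I_0\cup\dots\cup I_m$ and $r=|I_m|$. The spans of these families decrease with $l$, and the last one contains all rows outside $J$.

**Counting.** A subspace of dimension $r$ contains at most $5^r$ vectors with entries in $\{-2,\dots,2\}$. Choose first the sets $I_l$, then the rows in $J$, then the other rows. The number of matrices $\Phi$ with parameters $(k,r)$ is at most
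$$(n+1)^{(m+1)k}\,5^{(m+1)k^2}\,5^{rn}\le\rho^{-kn/8}\,5^{rn},\tag{8}$$
provided that $k\le\varepsilon n$ and $\varepsilon$ is small enough. We also take $\varepsilon\le1/(8(m+1))$. Then $|J|\le n/2$, and the bound (7) is at most $\rho^{7kn/8}$.

**A second probability bound.** Suppose that $r\ge1$. Condition on all comparisons except the $A_{ij}$ with $i\notin J$ and $j\in J\setminus I_0$. Invariance means that $A\Phi=\Phi M$ for some matrix $M$. The rows in $I_0$ give $M=\Phi_{I_0}^{-1}A_{I_0}\Phi$, which is now known. For each $i\notin J$, invariance therefore prescribes the sum
$$\sum_{j\in J\setminus I_0}A_{ij}\Phi_j,$$
and these sums are independent.

Restrict $\Phi$ to $r$ columns on which the rows in $I_m$ remain independent. Each of $I_1,\dots,I_m$ then contains a basis of $\mathbb R^r$. After conditioning on the terms outside these $m$ bases, Lemma A.6 gives $\mathbf P(AV\subset V)\le\kappa_m^{rn/2}$.

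**Union bound.** For $r\ge1$, use the geometric mean of the two probability bounds. By (8), the pair $(k,r)$ contributes at most
$$\rho^{-kn/8}\,5^{rn}\,\rho^{7kn/16}\,\kappa_m^{rn/4}\le\rho^{3n}.$$
For $r=0$ and $k\ge4$, it contributes at most $\rho^{3kn/4}\le\rho^{3n}$. There are fewer than $n^2/2$ pairs $(k,r)$. In the remaining case $r=0$ and $k=2$, the matrix $\Phi$ has at most $2m$ nonzero rows. ∎

**Proof of Theorem 4.1.** Take $\varepsilon$ from Lemma 4.8. The events of that lemma and of Proposition 4.7 hold together with probability at least $1-n^2\rho^{3n}$. Let $B$ be a mate. After replacing $B$ by $-B$ if necessary, $Y=A-B$ has rank $k\le\varepsilon n$. This rank is positive and even, because $Y$ is nonzero and antisymmetric. The range of $Y$ is short. It is also $A$-invariant, since
$$AY=A^2-AB=B^2-AB=-YB .$$
It is therefore a plane supported on a set $J$ of at most $2m$ items. By antisymmetry, $Y$ vanishes outside $J\times J$, which proves the first claim.

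There are at most $n^{2m}5^{4m}$ such planes. By (7), each is invariant with probability at most $\rho^{2n-4}$, which proves the second claim. ∎

### 4.6. Step 4: Identifying the dominant ambiguities

**Proof of Theorem 4.2.** By the previous proof, up to an error $n^2\rho^{3n}$, we need only consider $n^{O(1)}$ planes $V=\operatorname{range}\Phi$ whose support $J$ has at most $2m$ elements. Choose $i,j\in J$ such that the rows $\Phi_i,\Phi_j$ are independent. For each $l\notin J$, invariance requires $\sum_{k\in J}A_{lk}\Phi_k=0$. We rewrite this as
$$A_{li}=f\big((A_{lk})_{k\in J\setminus\{i,j\}}\big),\qquad A_{lj}=g\big((A_{lk})_{k\in J\setminus\{i,j\}}\big),\tag{9}$$
for linear forms $f$ and $g$. These events are independent for different $l$. The planes for which each of them has probability at most $\rho^2-c$ contribute $o(\rho^{2n})$ in total, and can be ignored.

(a) Here $\rho=1/2$. Event (9) has probability at most $(1-4^{-m})/4$, unless $f$ and $g$ take values in $\{\pm1\}$ on every sign vector. The coefficient vector of such a form has $\ell_1$ and $\ell_2$ norms both equal to one, so the form is a signed coordinate. We are left with
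$$V=\operatorname{span}(e_i-se_k,\ e_j-s'e_{k'}),\qquad s,s'\in\{\pm1\},\quad k,k'\notin\{i,j\}.$$

Suppose that $k\ne k'$. On the coordinates $(i,k)$, every vector of $V$ is a multiple of $(1,-s)$, whereas $A(e_i-se_k)$ equals $-A_{ik}(s,1)$. So $V$ is not invariant.

Suppose that $k=k'$. Then $V$ is the orthogonal complement of $(s,s',1)$ in the coordinates $(i,j,k)$. If the antisymmetric block of $A$ on these coordinates preserves $V$, it annihilates $(s,s',1)$. This vector is then proportional to $(A_{jk},A_{ki},A_{ij})$, and (9) says that the triple is tied.

A given triple is tied with probability exactly $4^{-(n-3)}$, and a tied triple yields a mate by Proposition 2.3. Now take two distinct triples and condition on the comparisons inside their union. If both are tied, each other item satisfies at least three independent linear conditions, which has probability at most $8^{-(n-6)}$. The Bonferroni inequalities give (a).

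(b) Here $\rho=1-q$, and each nonzero outcome has probability at most $qp<\rho$. If $|J|\ge3$, one of the forms $f,g$ is nonzero. It then takes a nonzero value with probability at least $1-\rho=q$. So (9) has probability at most $\rho^2-q\rho(\rho-qp)$, and these planes can be ignored.

If $J=\{i,j\}$, then (9) says that $i$ and $j$ have no nonzero comparison with other items. Up to reversal, the mate differs from $A$ only on this pair. The diagonal of $B^2=A^2$ gives $B_{ij}^2=A_{ij}^2$, so $A_{ij}\ne0$ and the pair is isolated.

A given pair is isolated with probability $q(1-q)^{2n-4}$. Two given pairs are both isolated with probability $O(\rho^{4n})$, and $A$ has only one nonzero comparison with probability at most $e^{-cn^2}$. Proposition 2.3 and the Bonferroni inequalities give (b). ∎

## 5. Complexity Analysis

In this section we show that Algorithm 1 runs in polynomial time with high probability, and apply it to ranking.

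**Limitations.** The algorithm uses exact arithmetic and needs the exact matrix $S$, including its diagonal. We prove no stability under perturbations of $S$. We have not optimized or tested its running time, and do not propose it as a practical replacement for SerialRank.

### 5.1. Results

**Theorem 5.1.** *Let $A$ be $\rho$-random and fix $D>0$. With probability at least $1-n^{-D}$, Algorithm 1 outputs exactly $A$ and $-A$, using at most $n^{c}$ bit operations.*

**Corollary 5.2.** *Consider the $(p,q)$ model with $p>1/2$. There is a randomized polynomial time algorithm which, given only $S$, returns a ranking with the following property. With probability at least $1-1/n$, either this ranking or its reverse, denoted $\hat\pi$, satisfies*
$$\|\hat\pi-\pi\|_\infty\le c\log n,\qquad\|\hat\pi-\pi\|_1\le cn .$$

Both orders are optimal, even for methods that see all the comparisons (Proposition A.8).

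To bound $\omega$, we reduce $A$ modulo 3. Reduction modulo primes is the usual approach to factoring random polynomials and characteristic polynomials [Eberhard, 2022; Bary-Soroker et al., 2023]. The Fourier computation below is in the spirit of the moment method of Wood [2017].

### 5.2. Step 1: Counting vectors with a given annihilator

In this subsection all matrices are over $\mathbb F_3$. For an antisymmetric matrix $\Xi$, let $|\Xi|$ be the number of its nonzero entries above the diagonal. Let $\mathcal N_\phi$ be the number of vectors $v$ for which $\phi$ is the monic polynomial of least degree with $\phi(A)v=0$.

**Lemma 5.3.** *There is $\varepsilon>0$ such that $\mathbf E\,\mathcal N_\phi\le4\cdot3^{\lceil d/2\rceil}$ for every monic $\phi$ of degree $d\le\varepsilon n$.*

**Proof.** The case $d=0$ is trivial. Otherwise, associate with $v$ the matrix $\Phi=[v,Av,\dots,A^{d-1}v]$. It has rank $d$ and satisfies $A\Phi=\Phi M$, where $M$ is the companion matrix of $\phi$.

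The entries of $\Phi^T\Phi$ are $(-1)^i\mu_{i+j}$ for $0\le i,j<d$, where $\mu_l=v^TA^lv$. The sequence $\mu_l$ satisfies the linear recurrence given by $\phi$, and it vanishes for odd $l$. Hence $\Phi^T\Phi$ belongs to a deterministic set $\mathcal G$ of at most $3^{\lceil d/2\rceil}$ matrices, and
$$\mathbf E\,\mathcal N_\phi\le\sum_{\Gamma\in\mathcal G}\ \sum_{\substack{\operatorname{rank}\Phi=d\\ \Phi^T\Phi=\Gamma}}\mathbf P(A\Phi=\Phi M).\tag{10}$$

**Fourier expansion.** Fix $\Phi$, with range $V$. The antisymmetric solutions of $X\Phi=0$ are spanned by the matrices $ww'^T-w'w^T$ with $w,w'\in V^\perp$. They form a space of codimension $\nu=\sum_{j=1}^d(n-j)$. For the pairing $\sum_{i<j}X_{ij}\Xi_{ij}$, the annihilator of this space is
$$\mathcal X(V)=\{\Xi\text{ antisymmetric}: w^T\Xi w'=0\text{ for all }w,w'\in V^\perp\}.$$
Let $\zeta$ be a primitive cube root of unity, and let $\xi,\xi'$ be independent copies of $A_{ij}$. Then
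$$|\mathbf E\zeta^{\xi}|^2=\mathbf P(\xi=\xi')-\tfrac12\mathbf P(\xi\neq\xi')\le\rho.$$
With $\gamma=\sqrt\rho$, Fourier inversion gives
$$\mathbf P(A\Phi=\Phi M)\le3^{-\nu}\sum_{\Xi\in\mathcal X(V)}\gamma^{|\Xi|}.\tag{11}$$

**Counting the matrices $\Phi$.** Fix $\Gamma$ and a matrix $\Xi$ of rank $2r$. We count the $\Phi$ in (10) for which $\Xi\in\mathcal X(V)$. By Lemma A.7(a), $V$ contains $r$ independent vectors of the row space of $\Xi$, so $r\le d$. There are at most $3^{2r^2}$ choices for these vectors, and at most $3^{dr}$ choices for their coordinates in the basis $\Phi$. Given these choices, a fixed change of basis lets us assume that the first $r$ columns of $\Phi$ are known, as is its Gram matrix.

Column $j>r$ has prescribed inner products with $j-1$ independent vectors, so it lies in an affine space of size $3^{n-j+1}$. On this space, $x^Tx$ is a quadratic polynomial whose quadratic part has rank at least $n-2d$. By the standard bound on quadratic Gauss sums, it takes any given value at most $3^{n-j}(1+2\cdot3^{-(n-2d)/2})$ times. For $\varepsilon\le1/4$, the product of the factors in parentheses is at most 2. The number of matrices $\Phi$ is thus at most
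$$2\cdot3^{2r^2+dr}\,3^{\nu-r(n-d)}\le2\cdot3^{\nu-r(n-4d)}.$$

Combining this with (10), (11) and Lemma A.7(b), we get
$$\mathbf E\,\mathcal N_\phi\le2\cdot3^{\lceil d/2\rceil}\sum_{r=0}^d\left(\lambda^n3^{4d-n}\right)^r$$
for some constant $\lambda<3$. The sum is at most 2 when $\varepsilon$ is small enough. ∎

### 5.3. Step 2: Bounding the number of factors

**Proposition 5.4.** *For every $D>0$ there is $c$ such that $\mathbf P(\omega\ge c\log n)\le n^{-D}$.*

**Proof.** Take $\varepsilon$ from Lemma 5.3, and suppose that $\omega\ge w/\varepsilon$ for an integer $w\ge1$. Let $g$ be the product of the $w$ factors $\psi_j$ of smallest degree. Then $e=\deg g\le\varepsilon n/2$. By (2), $g(x^2)$ divides the characteristic polynomial of $A$. Since $A$ is diagonalizable over $\mathbb C$, the kernel of $g(A^2)$ has dimension at least $2e$ over $\mathbb Q$, hence also over $\mathbb F_3$. Moreover, $g$ has at least $w$ irreducible factors modulo 3, counted with multiplicity.

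Now fix a monic $g\in\mathbb F_3[x]$ of degree $e\le\varepsilon n/2$. Write $\tau(g)$ for its number of monic divisors, and $\Omega(g)$ for its number of irreducible factors with multiplicity. If $h$ is irreducible, every root of $h(x^2)$ has degree at least $\deg h$, so $h(x^2)$ has at most two irreducible factors. Hence $g(x^2)$ has at most $\tau(g)^2$ monic divisors. By Lemma 5.3 and Markov's inequality,
$$\mathbf P\left(|\ker_{\mathbb F_3} g(A^2)|\ge3^{2e}\right)\le3^{-2e}\sum_{\phi\mid g(x^2)}\mathbf E\,\mathcal N_\phi\le4\,\tau(g)^2\,3^{-e}.$$
Summing over all $g$ with $\Omega(g)\ge w$ gives
$$\mathbf P(\omega\ge w/\varepsilon)\le 2^{2-w}\sum_{\deg g\le n}\frac{\tau(g)^22^{\Omega(g)}}{3^{\deg g}}\le2^{2-w}\prod_h\sum_{j\ge0}(j+1)^2\left(\frac{2}{3^{\deg h}}\right)^j,$$
where $h$ ranges over monic irreducible polynomials of degree at most $n$. Each factor is at most $1+c3^{-\deg h}$, and there are at most $3^d/d$ such polynomials of degree $d$. The product is therefore at most $\exp(c\sum_{d\le n}1/d)=n^{O(1)}$. It remains to take $w$ equal to a large multiple of $\lceil\log n\rceil$. ∎

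### 5.4. Recovering the comparisons and the ranking

**Proof of Theorem 5.1.** Apply Theorem A.3 to the Hermitian matrix $\mathrm iA$. It shows that $A$ has distinct eigenvalues, except with probability $n^{-D-1}$. Proposition 5.4 gives $\omega\le c\log n$ with the same exceptional probability. By Theorem 4.1, a mate exists with exponentially small probability. We conclude with Theorem 3.2. ∎

**Proof of Corollary 5.2.** Run Algorithm 1 for the time allowed by Theorem 5.1 with $D=2$, and take either output. Replace each missing comparison by a fair coin, then apply the algorithm of Theorem A.4.

After this filling, the comparisons of $A$ are independent and agree with $\pi$ with probability $\frac12+q(p-\frac12)$. Those of $-A$ agree with the reverse of $\pi$ with the same probability. By a union bound, Theorem A.4 succeeds on both inputs except with probability $O(n^{-2})$, so it does not matter which output was taken. ∎

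## 6. Conclusion

We have shown that the reduction from ranking to seriation typically loses only the global direction of the comparisons, and that it can be inverted in polynomial time. In the models considered here, any gap between SerialRank and an optimal ranking method is due to the way the similarity matrix is used.

Two questions are left open. Our results require $\rho$ to be fixed, and we do not know whether they extend to $n\,\mathrm{polylog}(n)$ sampled comparisons, the sparsest regime studied by Fogel et al. [2016]. We also do not know how accurately items can be ranked when $S$ is only known approximately.

## Appendix

### A.1. Standard theorems

The determinant of a lattice is its covolume in its own linear span.

**Theorem A.1 (Reverse Minkowski theorem [Regev and Stephens-Davidowitz, 2024]).** *There is an absolute constant $c_0$ with the following property. If $N\ge2$ and every sublattice of a lattice $\Lambda\subset\mathbb R^N$ has determinant at least one, then*
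$$\sum_{x\in\Lambda}\exp\left(-c_0(\log N)^2\|x\|_2^2\right)\le\tfrac32 .$$

**Theorem A.2 ([Vaaler, 1979]).** *The intersection of $[-1/2,1/2]^N$ with any linear subspace of dimension $d$ has $d$-dimensional volume at least one.*

**Theorem A.3 ([Tao and Vu, 2017, Th. 5.1]).** *Fix $\rho<1$ and $D>0$. Consider a Hermitian $n\times n$ matrix with zero diagonal, whose entries above the diagonal are independent and take no value with probability greater than $\rho$. For $n$ large enough, its eigenvalues are distinct with probability at least $1-n^{-D}$.*

**Theorem A.4 ([Braverman and Mossel, 2008, Th. 3 and 4]).** *Fix $\delta\in(0,1/2)$ and $D>0$. Suppose that every pair is compared once, and that the outcomes independently agree with a ranking $\pi$ with probability $1/2+\delta$. A randomized polynomial time algorithm returns $\hat\pi$ such that $\|\hat\pi-\pi\|_1=O(n)$ and $\|\hat\pi-\pi\|_\infty=O(\log n)$, except with probability $O(n^{-D})$.*

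### A.2. Anti-concentration bounds

Here the $\xi_j$ are independent, take values in $\{-1,0,1\}$, and take no value with probability greater than $\rho$. The first lemma is the argument of Odlyzko [1988]. The second is a form of the inequality of Halász [1977]; its proof follows the method of Howard and Oskolkov, as developed by Ferber et al. [2022].

**Lemma A.5.** *A real linear system of rank $r$ in the $\xi_j$, with any right-hand side, holds with probability at most $\rho^r$.*

**Proof.** The system determines $r$ of the variables from the others. Condition on the others. ∎

**Lemma A.6.** *Suppose that $u_1,\dots,u_{mr}\in\mathbb Z^r$ can be split into $m$ bases of $\mathbb R^r$. Then for every $z$,*
$$\mathbf P\Big(\sum_j\xi_ju_j=z\Big)\le\kappa_m^r,\qquad\text{where }\kappa_m=\sqrt{\frac{\pi}{2(1-\rho)m}} .$$

**Proof.** Let $\varphi_j(\theta)=\mathbf Ee^{2\pi\mathrm i\theta\xi_j}$. For some $h\in\{1,2\}$, two independent copies of $\xi_j$ are at distance $h$ with probability at least $(1-\rho)/2$. Hence $|\varphi_j(\theta)|^2\le1-(1-\rho)\sin^2(\pi h\theta)$. Using periodicity and the bound $|\sin\pi\theta|\ge2|\theta|$ on $[-1/2,1/2]$, we get
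$$\int_0^1|\varphi_j(\theta)|^m\,d\theta\le\int_{\mathbb R}e^{-2m(1-\rho)\theta^2}d\theta=\kappa_m .$$
Let $I_1,\dots,I_m$ index the bases. By Fourier inversion and Hölder's inequality, the probability is at most
$$\prod_{l=1}^m\left(\int_{[0,1]^r}\prod_{j\in I_l}|\varphi_j(u_j^T\theta)|^m\,d\theta\right)^{1/m}.$$
A nonsingular integer matrix preserves the uniform measure on the torus. Each integral therefore factors into $r$ one-dimensional integrals, and is at most $\kappa_m^r$. ∎

### A.3. Antisymmetric matrices of low rank over $\mathbb F_3$

**Lemma A.7.** *(a) Let $\Xi$ be antisymmetric of rank $2r$, with row space $\mathcal R$. If a subspace $E$ satisfies $w^T\Xi w'=0$ for all $w,w'\in E^\perp$, then $\dim(E\cap\mathcal R)\ge r$.*

*(b) For every $\gamma\in(0,1)$ there are $\lambda<3$ and $\varepsilon>0$ such that, for $0\le r\le\varepsilon n$,*
$$\sum_{\operatorname{rank}\Xi=2r}\gamma^{|\Xi|}\le\lambda^{rn}.$$

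**Proof.** (a) The alternating form $\Xi$ vanishes on $(E\cap\mathcal R)^\perp=E^\perp+\ker\Xi$. A subspace on which an alternating form of rank $2r$ vanishes has dimension at most $n-r$.

(b) The case $r=0$ is trivial. Call a vector *light* if it has at most $\eta n$ nonzero entries, and *heavy* otherwise. Since $1+2\gamma<3$, we can choose $\eta>0$ so that the number $\ell$ of light vectors satisfies $\ell^2(1+2\gamma)^n\le\lambda_0^n$ for some $\lambda_0<3$. We then choose an integer $b$ with $10\gamma^{b\eta/2}\le1$.

An antisymmetric matrix is determined by any family of rows that spans its row space, together with their indices. Indeed, these rows also give the columns with the same indices, and a vector of the row space is determined by its entries in those columns. There are thus at most $n^{2r}3^{2rn}\le10^{rn}$ matrices of rank $2r$. Those with at least $br$ heavy rows have $|\Xi|\ge br\eta n/2$, so they contribute at most one to the sum.

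Now suppose that the set $J$ of indices of heavy rows has fewer than $br$ elements. Let $E$ be the span of the light rows and of the vectors $e_i$, $i\in J$. For $w,w'\in E^\perp$, the vector $w$ vanishes on $J$ and $\Xi w'$ vanishes outside $J$, so (a) applies. Hence at most $r$ heavy rows span $\mathcal R$ modulo $E$. Let $z_1,\dots,z_r$ be these rows with their coordinates in $J$ set to zero, padded with zero vectors if necessary. Their nonzero entries correspond to distinct pairs of indices, so there are at most $|\Xi|$ of them in total.

The matrix $\Xi$ is determined by the following data:

- the set $J$;
- $2r$ light vectors spanning the light rows;
- the vectors $z_1,\dots,z_r$;
- the indices of $2r$ rows spanning $\mathcal R$, and their coefficients in terms of the preceding vectors and the $e_i$, $i\in J$.

The sum over $z\in\mathbb F_3^n$ of $\gamma$ raised to the number of nonzero entries of $z$ is $(1+2\gamma)^n$. These matrices therefore contribute at most
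$$(n+1)^{(b+2)r}\,3^{2(b+3)r^2}\,\ell^{2r}(1+2\gamma)^{rn}\le(n+1)^{(b+2)r}\,3^{2(b+3)r^2}\,\lambda_0^{rn}.$$
The claim follows for any $\lambda\in(\lambda_0,3)$, once $\varepsilon$ is small enough. ∎

### A.4. Optimality of the ranking bounds

For completeness, we include the standard testing argument.

**Proposition A.8.** *In the $(p,q)$ model, let $\hat\pi$ be any estimator based on $A$. There is a ranking $\pi$ for which $\|\hat\pi-\pi\|_\infty\ge c\log n$ with probability $1-o(1)$. There is also one for which $\mathbf E\|\hat\pi-\pi\|_1\ge cn$.*

**Proof.** Split the identity ranking into $\lfloor n/k\rfloor$ blocks of $k$ consecutive items, leaving any remaining items fixed. In each block, independently with probability $1/2$, move the first item to the last place. This changes the law of $k-1$ comparisons, all inside the block.

The two possible laws of one comparison are at total variation distance $1-\theta$, where $\theta=1-q(2p-1)>0$. Any test for one block thus errs with probability at least $\theta^{k-1}/2$. Since blocks are independent, all of them are guessed correctly with probability at most $(1-\theta^{k-1}/2)^{\lfloor n/k\rfloor}$.

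Turn $\hat\pi$ into a test by assigning the first item of each block to the nearer of its two possible places. A wrong guess implies a displacement of at least $(k-1)/2$. Taking $k=\lfloor c\log n\rfloor$ with $c$ small gives the first claim, and taking $k=2$ gives the second. ∎

All the rankings in this proof are close to the identity, so their direction is known in advance. Allowing the estimator a reversal therefore does not change these orders.
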